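# On the Value of Knowing the Covariates in Advance in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic pricing under generalized linear demand with an arbitrary covariate sequence. Wang, Talluri and Li showed that arbitrary covariates cost nothing in the worst case: the regret is of order $\sqrt T$, as for i.i.d. covariates. We ask what they cost on an individual sequence. Let $V$ be the regret of the best seller who is shown the whole sequence in advance but must still learn the demand. Assuming interior, nondegenerate optimal prices, we determine how closely an online seller can approach $V$, up to factors polynomial in the dimension and in $\log T$. UCB pricing has regret at most $V^{3/2}$ on every sequence, and no online policy attains a smaller exponent. The best possible ratio of regret to $V$ is $T^{1/8}$, attained by a new policy; the exponent is $1/6$ for UCB and for the best policy that does not know the horizon. For i.i.d. covariates the gap disappears. We also characterize all functions $f$ for which regret $f(V)$ can be guaranteed. The lower bounds hold for logit demand with two covariates.

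## 1 Introduction

A seller prices a product over $T$ periods. In period $t$ she sees covariates $x_t\in\mathbb R^d$, posts a price, and observes a demand whose mean is a generalized linear function with unknown coefficients. Her regret is the revenue lost relative to knowing the coefficients. Known guarantees for this problem and its bandit relatives are of three kinds:

1. Bounds of order $\sqrt T$ that hold for all covariate sequences and are tight on the hardest ones.
2. Smaller bounds under a particular structure, such as a known price coefficient.
3. Bounds that are optimal instance by instance, for stationary environments.

Wang, Talluri and Li (2021), henceforth WTL, prove bounds of the first two kinds and conclude that the i.i.d. assumption can be dropped. Their lower-bound comparison is with the hardest sequence. We compare instead with the best policy *for the sequence at hand*, that is, with a seller who knows the covariates in advance. Call her regret $V$.

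A heuristic example shows why this matters, even without an inventory constraint. A covariate, say the memory of an advertising campaign, fades like $t^{-1/4}$ and disappears at date $n$. Its effect on price sensitivity is unknown. Experimenting in the first $m$ periods costs $m$, yields information $\sqrt m$, and leaves a later loss of $\sqrt{n/m}$. A seller who knows $n$ takes $m=n^{1/3}$ and has regret $n^{1/3}$. An online seller discovers that the covariate is worth learning only after experiments have become uninformative. For some $n$ she loses about $n^{1/2}$.

Our contributions, up to factors polynomial in $d$ and $\log T$, are these.

- The UCB algorithm of WTL has regret at most $V^{3/2}$ on every sequence, for every convex parameter set (Theorem 1). In particular, its regret is polylogarithmic whenever foresight makes that possible. The exponent $3/2$ is optimal among online policies (Theorem 4).
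- A policy that experiments ahead of need has regret at most $T^{1/8}V$, and this ratio is optimal. The ratio of UCB is $T^{1/6}$, and this exponent is optimal when $T$ is unknown. With i.i.d. covariates, regret $\mathbb E V$ is attainable (Theorems 3 and 4).
- An explicit recursion decides, for any nondecreasing $f$, whether regret $f(V)$ can be guaranteed. One family of policies attains every such guarantee (Theorem 5).

Section 2 defines the model and benchmarks. Section 3 analyzes UCB, Section 4 presents the new policy, and Section 5 gives the lower bounds. Section 6 concludes, and the proofs are in the appendix.

### 1.1 Literature Review

| Paper | Regret | Covariates | Key condition |
|---|---|---|---|
| Ban and Keskin (2021) | $\tilde O(s\sqrt T)$ | i.i.d. | sparsity $s$ |
| WTL | $\tilde O(d\sqrt T)$ | arbitrary | — |
| Xu and Wang (2024) | $\tilde O(\sqrt{dT})$ | arbitrary | log-concave binary demand |
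| Xu and Wang (2021) | $O(d\log T)$ | arbitrary | known price coefficient |
| This paper | $V^{3/2}$ or $T^{1/8}V$, each tight | arbitrary | regular optimal price |
| This paper | $\mathbb EV$ | i.i.d. | regular optimal price |

*Table 1. The last two rows omit factors polynomial in $d$ and $\log T$.*

The worst-case rate $\sqrt{dT}$ is due to Xu and Wang (2024) and Zhao, Jiang and Yu (2024). Faster rates are known with a known price coefficient (Javanmard and Nazerzadeh 2019; WTL, Appendix A), an incumbent price (Qiang and Bayati 2016), or offline data (Bu, Simchi-Levi and Xu 2022). Our bounds require no such structure to be identified. They do not improve the worst-case dependence on $d$.

In linear bandits, optimism is not asymptotically instance-optimal (Lattimore and Szepesvári 2017). Hao, Lattimore and Szepesvári (2020) give an asymptotically optimal policy for i.i.d. contexts. The closest question to ours comes from classification, where Ben-David, Kushilevitz and Mansour (1997) compared online learning with learning on a known sequence. There the largest gap between worst-case mistake bounds is quadratic (Chase et al. 2025). We know of no such comparison for pricing. Hadiji (2019) describes a frontier of attainable rates for a different adaptation problem, unknown smoothness.

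Several tools are borrowed. Two-point benchmarks come from Donoho and Liu (1991) and Cai and Low (2015). Bounding information by regret at an uninformative price is due to Broder and Rusmevichientong (2012). Sampling when a confidence width exceeds a threshold appears in Cesa-Bianchi, Gentile and Orabona (2009), and Lemma 4 is a width-summation argument in the manner of Russo and Van Roy (2013).

## 2 Problem Setup

Write $z_t(p)=(x_t,px_t)$ and $z_t=z_t(p_t)$. Demand is
$$D_t=g(z_t^\top\theta^*)+\epsilon_t,\qquad \theta^*=(\alpha^*,\beta^*)\in\Theta\subset\mathbb R^{2d}.$$
The sequence $\mathbf x=(x_1,\dots,x_T)\in\mathcal X^T$ is fixed in advance and revealed one period at a time. Expected revenue is $r(p;x,\theta)=p\,g(x^\top\alpha+p\,x^\top\beta)$.

**Assumption 1 (Boundedness).** The set $\Theta$ is known, compact and convex, with $\|\theta\|_2\le\bar\theta$. Prices lie in $[\underline p,\bar p]$, where $0<\underline p<\bar p$, and $\|(x,px)\|_2\le1$ throughout.

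The set $\Theta$ may be lower-dimensional, so it can encode a known price coefficient or a known baseline.

**Assumption 2 (Link and demand law).** On a compact interval containing all values $(x,px)^\top\theta$, the known link $g$ is $C^2$ and $g'\ge\underline g>0$. Given the past and $z_t^\top\theta^*=u$, demand has a known law $Q_u$. This law has mean $g(u)$, is $\bar\sigma^2$-sub-Gaussian about its mean, and satisfies $\mathrm{KL}(Q_u,Q_{u'})\le\kappa(u-u')^2$.

Gaussian shocks and binary logit or probit demand qualify.

**Assumption 3 (Regular optimal price).** For every $x\in\mathcal X$ and $\theta\in\Theta$, revenue has a maximizer $p_\theta(x)\in(\underline p,\bar p)$, and for a constant $\mu>0$ and all prices $p$,
$$r(p_\theta(x);x,\theta)-r(p;x,\theta)\ge\mu\,(p-p_\theta(x))^2 .$$

Conditions of this type are common in pricing, although WTL do not need one for their $\sqrt T$ bounds. By Taylor's theorem, the reverse inequality holds with another constant.

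Throughout, $T\ge3$ and $\ell=d\log T$. The letters $c,C$ denote positive constants that depend only on $g$ and the constants in the assumptions.

**Performance measure.** The regret of a policy $\pi$ is
$$\mathrm{Reg}^\pi(\theta,\mathbf x)=\sum_{t=1}^T\mathbb E_\theta\big[r(p_\theta(x_t);x_t,\theta)-r(p_t;x_t,\theta)\big].$$
We use two benchmarks:
$$\bar V(\mathbf x)=1+\inf_\pi\sup_{\theta\in\Theta}\mathrm{Reg}^\pi(\theta,\mathbf x),$$
$$V(\theta,\mathbf x)=1+\sup_{\theta'\in\Theta}\inf_\pi\max\{\mathrm{Reg}^\pi(\theta,\mathbf x),\mathrm{Reg}^\pi(\theta',\mathbf x)\}.$$
In both, $\pi$ is chosen knowing $\mathbf x$. In the second, it also knows that the parameter is one of two points, so $V\le\bar V$. Our upper bounds use the smaller benchmark $V=V(\theta^*,\mathbf x)$ and our lower bounds use the larger one. Each result therefore holds for both.

An *online* policy knows the model and $T$ but no future covariates. An *anytime* policy does not know $T$ either.

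## 3 Hardness of a Sequence and UCB-Based Pricing

### 3.1 A Hardness Index and its Properties

The special structure of pricing enters through one lemma.

**Lemma 1.** Fix $x$ and $\theta,\theta'\in\Theta$, with optimal prices $p,p'$. Let $v=x^\top(\beta'-\beta)$ and $e(q)=(x,qx)^\top(\theta'-\theta)$. For every price $q$,

(a) $|p'-p|\le C(|e(q)|+|v|)$;

(b) $|v|\le C(|e(q)|+|q-p|+|q-p'|)$.

Suppose two parameters predict the same demand at the optimal price of one of them. The lemma says that an experiment separates them well exactly when they recommend very different prices.

Fix $\theta$ and $\mathbf x$. For an alternative $\theta'$, put
$$e_s=z_s(p_\theta(x_s))^\top(\theta'-\theta),\qquad v_s=x_s^\top(\beta'-\beta).$$
For nonnegative numbers $a_s$, let $\mathrm{top}_N(a)=\max\{\sum_sy_sa_s:0\le y_s\le1,\ \sum_sy_s\le N\}$. For integer $N$, this is the sum of the $N$ largest terms. Define
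$$I_N(\theta',t)=\sum_{s\le t}e_s^2+\mathrm{top}_N(v_1^2,\dots,v_t^2),\qquad W(\theta',t)=\sum_{s\le t}v_s^2 .$$
Here $I_N$ measures the information about $\theta'$ that regret $N$ can buy, and $W$ measures the cost of confusing $\theta'$ with $\theta$.

**Definition 1.** Call $N\ge1$ *feasible* if $I_N(\theta',t)\le1$ and $W(\theta',t)\ge N$ for some $\theta'\in\Theta$ and $t\le T$. The hardness index $\Lambda(\theta,\mathbf x)$ is the supremum of the feasible $N$, or $1$ if there are none.

**Proposition 1.** $\Lambda(\theta,\mathbf x)\le C\,V(\theta,\mathbf x)$ and $\bar V(\mathbf x)\le C\ell^5\sup_\theta\Lambda(\theta,\mathbf x)$.

We write $\Lambda=\Lambda(\theta^*,\mathbf x)$.

### 3.2 UCB-Based Pricing

Let $G'=g$. The quasi-likelihood estimator and design matrix of WTL are
$$\hat\theta_t=\arg\max_{\theta\in\Theta}\sum_{s\le t}\big[D_sz_s^\top\theta-G(z_s^\top\theta)\big]-\frac{\underline g}{2}\|\theta\|_2^2,\qquad M_t=I+\sum_{s\le t}z_sz_s^\top .$$
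Their confidence set is $\Theta_t=\{\theta\in\Theta:\|\theta-\hat\theta_{t-1}\|_{M_{t-1}}\le\gamma_t\}$, where $\gamma_t=\gamma(T)$ and
$$\gamma(n)=2\bar\theta+\frac{2\bar\sigma}{\underline g}\sqrt{2\log n+2d\log\Big(1+\frac n{2d}\Big)} .$$
UCB selects the $\theta_t\in\Theta_t$ with the highest optimal revenue at $x_t$ and charges $p_{\theta_t}(x_t)$. Taking $\gamma_t=\gamma(t^3)$ gives an anytime version.

**Theorem 1.** Under Assumptions 1–3, for every $\theta^*$ and $\mathbf x$, both versions of UCB have regret at most
$$C\min\{\ell^4V^{3/2},\ \ell\sqrt T\}\le C\ell^3\,T^{1/6}\,V .$$

The key step is that every alternative surviving under UCB has $\sum_sv_s^4\le C\ell^2$. By Cauchy–Schwarz, $N$ experiments then reveal only about $\sqrt N$ units of information about it, even if their dates are chosen with foresight.

## 4 Pricing with an Experimentation Schedule

### 4.1 Algorithm

A *schedule* is a nondecreasing function $B$ on $[1,\infty)$ with $B(J)\ge\min\{J,\sqrt T\}$. Roughly, $B(J)$ is the number of experiments the seller will pay for once her accumulated uncertainty reaches $J$.

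**Algorithm 1 (Scheduled experimentation).** Input: a schedule $B$. Use $\gamma_t=\gamma(T)$. For $t=1,\dots,T$:

1. Let $\mathcal C_t=\bigcap_{s\le t}\Theta_s$. Observe $x_t$ and compute
$$\omega_t=\sup_{\theta,\theta'\in\mathcal C_t}\big(x_t^\top(\beta-\beta')\big)^2,\qquad L_t=1+\sum_{s\le t}\omega_s. \tag{1}$$
2. If $\omega_tB(L_t)>1$, *experiment*: charge the endpoint $p\in\{\underline p,\bar p\}$ with the larger $\|z_t(p)\|_{M_{t-1}^{-1}}$.
3. Otherwise charge $p_\theta(x_t)$ for any $\theta\in\mathcal C_t$.

If $\mathcal C_t$ is empty, set $\omega_t=0$ and charge any price. Computing $\omega_t$ takes two convex programs.

### 4.2 Regret Analysis

**Theorem 2.** Under Assumptions 1–3, for every $J\ge1$ with $JB(J)>\Lambda$, Algorithm 1 has regret at most $C\ell^2B(C\ell^3J\Lambda)$.

Three schedules are of particular interest.

**Theorem 3.** Under Assumptions 1–3, Algorithm 1 satisfies the following.

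(a) With $K=T^{1/8}$ and $B(J)=\min\{\sqrt T,\ \max\{J,\ K\min(J,K)\}\}$, its regret is at most $C\ell^5T^{1/8}V$ on every sequence.

(b) If the seller is told a number $\hat V\ge V$, then with $B(J)=\max\{J,\hat V\}$ its regret is at most $C\ell^5\hat V$.

(c) If the covariates $\mathbf X$ are i.i.d. from an unknown law, then with $B(J)=J$ its expected regret is at most $C\ell^6\,\mathbb E\,V(\theta^*,\mathbf X)$.

By (b), all that an online seller needs from the future is the order of magnitude of $V$. In (c) she needs nothing, because a missed opportunity to experiment comes back.

## 5 Limits of Online Pricing

### 5.1 Model

The model $\mathcal M_0$ has $d=2$, Bernoulli demand, the logit link $g(u)=1/(1+e^{-u})$, and prices in $[1,3]$. The covariates are $(\frac12,0)$ and $(1,\xi)$ with $0\le\xi\le1$. The set $\Theta\subset\mathbb R^4$ is a ball of small constant radius $\rho$ around the point $\theta_0$ with $\alpha=(0,0)$ and $\beta=(-1,0)$. All four coefficients are thus unknown.

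Under $\theta_0$, the optimal price is $p_0\approx1.278$ at $(1,\xi)$ and $2p_0$ at $(\frac12,0)$. Log-revenue is strongly concave in price. For small $\rho$, therefore, Assumption 3 holds and
$$p_\theta(\tfrac12,0)-p_\theta(1,0)\ge1\quad\text{for all }\theta\in\Theta. \tag{2}$$
Dividing covariates by 5 and multiplying parameters by 5 gives the normalization of Assumption 1.

Take positive integers $B_0\le B_1\le\cdots$. *Block $i$* consists of $2^iB_i$ copies of the triple
$$(1,0),\quad(\tfrac12,0),\quad(1,B_i^{-1/2}).$$
Blocks $0,\dots,j$ take $T_j\le6\cdot2^jB_j$ periods, and we say they *fit* if $6\cdot2^jB_j\le T$. For $T\ge T_j$, let $\mathbf x^{(j)}$ consist of these blocks, followed by triples $(1,0),(\frac12,0),(1,0)$ until period $T$. Define
$$U_j=\min\Big\{2^j,\ \min_{i<j}\max\{2^iB_i,\,2^{j-i}\}\Big\}. \tag{3}$$
This is the cost of either never experimenting or experimenting throughout one block. The $U_j$ are nondecreasing integers, and $U_j$ depends only on $B_0,\dots,B_{j-1}$. Put $\Gamma=C_0\log^5T$, where $C_0$ is a sufficiently large absolute constant.

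**Lemma 2.** (a) $\bar V(\mathbf x^{(j)})\le\Gamma U_j$.

(b) If $R_i=\sup_\theta\mathrm{Reg}^\pi(\theta,\mathbf x^{(i)})$ for an online policy $\pi$, then
$$R_j\ge c\,2^j\exp\Big(-C\sum_{i\le j}R_i/B_i\Big).$$
For an anytime policy, this also holds when each $\mathbf x^{(i)}$ has its own horizon $T_i$.

### 5.2 Regret Lower Bounds

**Theorem 4.** In $\mathcal M_0$, let $K\ge1$, and let each guarantee below range over all $\theta$ and $\mathbf x$.

(a) If an online policy guarantees regret at most $K\bar V$, then $K\ge c\,T^{1/8}/\log^6T$.

(b) Suppose an online policy guarantees regret at most $K\bar V^{3/2}$, and let $H=CK^2\log^{17}T$. For every $R\in[1,\sqrt{T/H}]$, there is an instance with $\bar V\le HR^{2/3}$ on which its regret is at least $cR$.

(c) For constants $K$ and $\nu<1/6$, no anytime policy guarantees regret at most $KT^\nu\bar V$ at every horizon $T$.

Part (a) matches Theorem 3(a), and part (c) matches Theorem 1. When $K=T^{o(1)}$, part (b) gives an instance with $\bar V\le T^{1/3+o(1)}$ and regret at least $T^{1/2-o(1)}$. Hence the exponent $3/2$ cannot be lowered. Applied to UCB, part (b) also shows that its worst ratio to $\bar V$ is $T^{1/6}$ up to logarithms.

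**Remark.** The same proof covers linear demand $g(u)=u$ with Gaussian shocks when the coefficients of the first covariate are known, say $\alpha_1=4$ and $\beta_1=-1$. Not every model has a gap, however. If $g(u)=u$ and $\theta^*$ is interior to $\Theta$, the direction $(\alpha^*,2\beta^*)$ has $e_s=0$ and $|v_s|\ge2\mu$. A step of size $cT^{-1/4}$ along it gives $V\ge c\sqrt T$ on every sequence for large $T$.

### 5.3 All Attainable Guarantees

Given a nondecreasing $f:[1,\infty)\to[1,\infty)$, define $B_j=\lceil\Gamma f(\Gamma U_j)\rceil$ recursively together with (3). Consider the condition
$$4B_j\ge\min\{2^{j+1},\sqrt T\}\quad\text{for all }j\ge0. \tag{4}$$

**Theorem 5.** If some online policy guarantees regret at most $f(\bar V)$ in $\mathcal M_0$, then (4) holds. Conversely, suppose (4) holds. Then in every model satisfying Assumptions 1–3, Algorithm 1 with $B(J)=4B_{\lfloor\log_2J\rfloor}$ guarantees regret at most $C\ell^7f(C\ell^8V)$.

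Up to these factors, $\mathcal M_0$ is therefore the hardest model, and every guarantee attainable in it is attained by a schedule.

## 6 Conclusion

Dropping the i.i.d. assumption leaves the worst-case order of regret unchanged, but on individual sequences it can cost a power of $T$. The optimal exponent is $1/8$ with a known horizon and $1/6$ without one. UCB attains the best power law, $V^{3/2}$. We have not optimized the powers of $d$ and $\log T$. Thompson sampling and models with boundary optimal prices are not covered.

## Appendix: Proofs

### A.1 Ancillary Lemmas

We use three standard results from Lattimore and Szepesvári (2020).

- *Self-normalized bound* (Theorem 20.4; Abbasi-Yadkori et al. 2011). With probability at least $1-1/n$, for all $t$, $\|\sum_{s\le t}\epsilon_sz_s\|^2_{M_t^{-1}}\le\bar\sigma^2(2\log n+\log\det M_t)$.
- *Elliptical potential* (Lemma 19.4). If $y_s\in\mathbb R^k$, $\|y_s\|_2\le1$ and $\Sigma_t=I+\sum_{s\le t}y_sy_s^\top$, then $\sum_{t\le n}\|y_t\|^2_{\Sigma_{t-1}^{-1}}\le2\log\det\Sigma_n\le2k\log(1+n/k)$.
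- *Bretagnolle–Huber inequality* (Theorem 14.2). For any event $\mathcal A$, $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

We need the confidence bound of WTL with half their radius.

**Lemma 3.** With probability at least $1-1/n$, $\|\hat\theta_t-\theta^*\|_{M_t}\le\gamma(n)/2$ for all $0\le t\le n$.

*Proof.* Let $F$ be the objective defining $\hat\theta_t$, and let $h=\hat\theta_t-\theta^*$. Optimality over the convex set $\Theta$ gives $\langle\nabla F(\hat\theta_t),h\rangle\ge0$. Since $g'\ge\underline g$,
$$\underline g\|h\|_{M_t}^2\le\langle\nabla F(\theta^*)-\nabla F(\hat\theta_t),h\rangle\le\Big\langle\sum_{s\le t}\epsilon_sz_s-\underline g\theta^*,\,h\Big\rangle .$$
Apply Cauchy–Schwarz and the first two results above. ∎

Let $\tau$ be the last $t\le T$ with $\|\hat\theta_{t-1}-\theta^*\|_{M_{t-1}}>\gamma_t/2$, or $0$ if there is none. With radius $\gamma(T)$ we have $\mathbb P(\tau>0)\le1/T$. With radius $\gamma(t^3)$ we have $\mathbb P(\tau=t)\le t^{-3}$. In both cases $\mathbb E\tau\le2$.

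Put $\eta_t=\gamma_T\|z_t\|_{M_{t-1}^{-1}}$. Since $\gamma_T^2\le C\ell$,
$$\sum_t\eta_t^2\le C\ell^2,\qquad |z_t^\top(\theta-\theta')|\le2\eta_t\quad\text{for }\theta,\theta'\in\Theta_t. \tag{5}$$
Unless another base parameter is named, $e_s$ and $v_s$ are taken relative to $\theta^*$, and $\delta_s=p_s-p_{\theta^*}(x_s)$. The regret in period $s$ lies between $\mu\delta_s^2$ and $C\delta_s^2$, and
$$z_s^\top(\theta'-\theta^*)=e_s+\delta_sv_s. \tag{6}$$
All of $e_s,v_s,\delta_s,\omega_s$ are bounded by a constant.

**Lemma 4.** Let $\mathcal C_1,\dots,\mathcal C_T\subseteq\Theta$ be any sets containing $\theta^*$, and define $\omega_t$ by (1). Suppose $N>\Lambda$, $A\ge1$, and $I_N(\theta',t)\le A$ for all $t$ and all $\theta'\in\mathcal C_t$. Then $\sum_t\omega_t\le C\ell A\Lambda$.

*Proof.* Take $\theta'\in\mathcal C_t$. The point $\theta''=\theta^*+A^{-1/2}(\theta'-\theta^*)$ lies in $\Theta$, with $I_N(\theta'',t)\le1$ and $W(\theta'',t)=W(\theta',t)/A$. If $W(\theta',t)>A\Lambda$, then $\min\{N,W(\theta',t)/A\}$ would be feasible and larger than $\Lambda$. Hence $W(\theta',t)\le A\Lambda$.

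With $\Sigma_t=I+\sum_{s\le t}x_sx_s^\top$, this gives $\|\beta'-\beta^*\|^2_{\Sigma_{t-1}}\le4\bar\theta^2+A\Lambda$. Therefore $\omega_t\le CA\Lambda\|x_t\|^2_{\Sigma_{t-1}^{-1}}$, and the elliptical potential bound finishes the proof. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 1.** (a) Let $F=r(\cdot;x,\theta')-r(\cdot;x,\theta)$. The price derivative of revenue at a price $\tilde p$ is $g(u)+\tilde p\,b\,g'(u)$, where $b=x^\top\beta$ and $u=(x,\tilde px)^\top\theta$. The two values of $u$ differ by $e(q)+(\tilde p-q)v$, and the two values of $b$ differ by $v$. So $|F'|\le C(|e(q)|+|v|)$ everywhere. Adding Assumption 3 for $\theta$ and $\theta'$ gives $2\mu(p'-p)^2\le F(p')-F(p)$, and (a) follows.

(b) Now let $u=(x,px)^\top\theta$ and $u'=(x,p'x)^\top\theta'$. The first-order conditions read
$$b=-\frac{g(u)}{p\,g'(u)},\qquad b'=-\frac{g(u')}{p'g'(u')}.$$
Since $g/g'$ is bounded and Lipschitz, $|v|\le C(|u'-u|+|p'-p|)$. Finally, $u'-u=e(q)+b'(p'-q)-b(p-q)$. ∎

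**Proof of Proposition 1.** Fix a policy, a base parameter $\theta$, an alternative $\theta'$ and a time $t$. Let $S=\sum_{s\le t}(p_{\theta'}(x_s)-p_\theta(x_s))^2$. Lemma 1(b) with $q=p_\theta(x_s)$ gives $S\ge cW(\theta',t)-\sum_{s\le t}e_s^2$.

Let $\mathcal A=\{\sum_{s\le t}\delta_s^2\ge S/4\}$. On $\mathcal A^c$, the triangle inequality gives $\sum_{s\le t}(p_s-p_{\theta'}(x_s))^2\ge S/4$. Assumption 3, the Bretagnolle–Huber inequality and the chain rule for KL divergence yield
$$\max\{\mathrm{Reg}(\theta,\mathbf x),\mathrm{Reg}(\theta',\mathbf x)\}\ge\frac{\mu S}{16}\exp\Big(-\kappa\sum_{s\le t}\mathbb E_\theta(e_s+\delta_sv_s)^2\Big). \tag{7}$$

Let $N$ be feasible, with witnesses $\theta',t$. If $\sum_{s\le t}\mathbb E_\theta\delta_s^2>N$, the regret under $\theta$ exceeds $\mu N$. Otherwise the weights $y_s=\mathbb E_\theta\delta_s^2/\max\{1,\bar p^2\}$ are allowed in $\mathrm{top}_N$. The sum in (7) is then at most $CI_N(\theta',t)\le C$, while $S\ge cN-1$. Since the policy was arbitrary and $V\ge1$, we get $N\le CV(\theta,\mathbf x)$.

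For the second claim, let $\bar\Lambda=\sup_\theta\Lambda(\theta,\mathbf x)$, which a seller who knows $\mathbf x$ may use. Apply Theorem 2 with the schedule $\max\{\cdot,\bar\Lambda\}$ and $J=2$. The proof of Theorem 2 does not use this proposition. ∎

**Proof of Theorem 1.** Let $\mathcal C_t=\Theta\cap\bigcap_{\tau<s\le t}\Theta_s$, which contains $\theta^*$. Take $\theta'\in\mathcal C_t$ and $\tau<s\le t$. By Assumption 3, optimism and (5),
$$\mu(p_s-p_{\theta'}(x_s))^2\le r(p_s;x_s,\theta_s)-r(p_s;x_s,\theta')\le C\eta_s .$$
For $\theta'=\theta^*$, this says $\delta_s^2\le C\eta_s$. Summing and applying Cauchy–Schwarz proves the bound $C\ell\sqrt T$.

For general $\theta'$, Lemma 1(b) with $q=p_s$ gives $v_s^2\le C\min\{1,\eta_s^2+\eta_s\}\le C\eta_s$. Then (5) and (6) give $|e_s|\le C\eta_s$. Hence
$$\sum_{\tau<s\le t}(e_s^2+v_s^4)\le C\ell^2 .$$
The weights in $\mathrm{top}_N$ satisfy $\sum_sy_s^2\le N$. So Cauchy–Schwarz gives $I_N(\theta',t)\le C(\tau+\ell^2+\ell\sqrt N)$. Lemma 4 with $N=2\Lambda$ yields
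$$\sum_t\omega_t\le C\ell\,(\tau+\ell^2+\ell\sqrt\Lambda)\,\Lambda .$$

It remains to relate $\omega_t$ to the optimistic parameter $\theta_t$, which need not lie in $\mathcal C_t$. Let $\lambda=\gamma_1/(3\gamma_T)$, so that $\lambda^{-2}\le C\ell$. For $t>\tau$ we have $\|\theta_t-\theta^*\|_{M_{t-1}}\le3\gamma_T/2$. Thus $\theta^*+\lambda(\theta_t-\theta^*)$ is within $\gamma_1/2$ of $\theta^*$ in the norm of $M_{s-1}$ for every $s\le t$. By the definition of $\tau$, this point lies in $\mathcal C_t$.

It follows that $(x_t^\top(\beta_t-\beta^*))^2\le\lambda^{-2}\omega_t$. Lemma 1(a) with $q=p_t$ now gives $\delta_t^2\le C(\eta_t^2+\ell\omega_t)$ for $t>\tau$. The first $\tau$ periods cost at most $C\tau$. Summing and using $\mathbb E\tau\le2$ bounds the regret by $C\ell^4\Lambda^{3/2}\le C\ell^4V^{3/2}$. The last inequality of the theorem follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$. ∎

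### A.3 Proofs for Section 4

**Proof of Theorem 2.** The event $\tau>0$ contributes at most $C$, so assume $\tau=0$. Then $\theta^*\in\mathcal C_t$ for all $t$. Let $\mathcal S$ be the set of experiment periods.

*Step 1: regret in terms of $L_T$.* For $t\in\mathcal S$ and $\theta,\theta'\in\mathcal C_t$, the choice of endpoint gives
$$(\bar p-\underline p)\,|x_t^\top(\beta-\beta')|=|(z_t(\bar p)-z_t(\underline p))^\top(\theta-\theta')|\le4\eta_t .$$
Hence $\sum_{t\in\mathcal S}\omega_t\le C\ell^2$. Each experiment has $\omega_t>1/B(L_T)$, so $|\mathcal S|\le C\ell^2B(L_T)$.

For $t\notin\mathcal S$, Lemma 1(a) with $q=p_t$ gives
$$\delta_t^2\le C(\eta_t^2+\omega_t). \tag{8}$$
In such a period, $\omega_t\le1/L_t$ if $L_t\le\sqrt T$, and $\omega_t\le T^{-1/2}$ otherwise. Splitting the sums accordingly, and using $\omega_t/L_t\le\log(L_t/L_{t-1})$, we get
$$\sum_{t\notin\mathcal S}\omega_t\le2\min\{L_T,\sqrt T\}\le2B(L_T),\qquad\sum_{t\notin\mathcal S}\omega_t^2\le1+\log T. \tag{9}$$
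The total regret on this sample path is therefore at most
$$C\ell^2B(L_T). \tag{10}$$

*Step 2: a bound on $L_T$.* Take $\theta'\in\mathcal C_t$ and $s\le t$. The sets are nested, so $v_s^2\le\omega_s$. By (5) and (6), $e_s^2\le8\eta_s^2+2\delta_s^2\omega_s$. The last term is at most $C\omega_s$ on $\mathcal S$, and at most $C(\eta_s^2+\omega_s^2)$ off $\mathcal S$ by (8). With (9), this gives
$$\sum_{s\le t}e_s^2\le C\ell^2. \tag{11}$$

Let $N=JB(J)$, and split the periods in $\mathrm{top}_N$ into three groups.

- Periods with $L_s\le J$ contribute at most $J$.
- Experiment periods contribute at most $C\ell^2$.
- All other periods have $v_s^2\le1/B(J)$, so they contribute at most $N/B(J)=J$.

Thus $I_N(\theta',t)\le C\ell^2J$. Since $N>\Lambda$, Lemma 4 gives $L_T\le C\ell^3J\Lambda$. Substitute this into (10). ∎

**Proof of Theorem 3.** We use $\Lambda\le CV$ in each part.

(a) The ratio $B(J)/J$ is nonincreasing, so Theorem 2 bounds the regret by $C\ell^5B(J\Lambda)$.

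- If $\Lambda<K$, take $J=1$. Then $JB(J)=K>\Lambda$ and $B(\Lambda)\le K\Lambda$.
- If $K\le\Lambda<K^3$, take $J=K$. Then $JB(J)=K^3>\Lambda$ and $B(K\Lambda)\le K\Lambda$.
- If $\Lambda\ge K^3$, take any sufficiently large $J$ and use $B\le K^4\le K\Lambda$.

(b) Take $J$ to be a sufficiently large constant in Theorem 2.

(c) Extend the i.i.d. sequence beyond $T$. Let $t_j$ be the first $t$ with $L_t>2^j$, or $T$ if there is none. Let $\Lambda_j$ be the hardness index at $\theta^*$ of $(X_{t_j+1},\dots,X_{t_j+T})$. Since $t_j$ is a stopping time, $\Lambda_j$ has the same law as $\Lambda(\theta^*,\mathbf X)$.

Assume $\tau=0$ and $L_T\ge4+16\bar\theta^2$. Choose $j$ with $L_T/8<2^j\le L_T/4$. Then $L_{t_j}\le2^j+4\bar\theta^2\le L_T/2$, so $\sum_{t>t_j}\omega_t\ge L_T/2$.

Consider the sequence of periods $t_j+1,\dots,T$ alone. Its hardness index is at most $\Lambda_j$, because extending a sequence cannot lower the index. Its non-experiment periods have $\omega_s\le2^{-j}$. Together with (11) and the bound on experiment periods, this gives $I_{2^j}(\theta',t)\le C\ell^2$ on this sequence for all $\theta'\in\mathcal C_t$. So either $2^j\le\Lambda_j$, or Lemma 4 gives $L_T/2\le C\ell^3\Lambda_j$.

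In all cases with $\tau=0$, we have $L_T\le C\ell^3\sum_{0\le j\le\log_2(CT)}\Lambda_j$. Taking expectations in (10) finishes the proof. ∎

### A.4 Proofs for Section 5

**Proof of Lemma 2.** Let $\xi_s$ be the second coordinate of $x_s$. The sum of $\xi_s^2$ over block $i$ is $2^i$.

(a) By Proposition 1, it suffices to show $\Lambda(\theta,\mathbf x^{(j)})\le CU_j$ for every $\theta$. Let $N$ be feasible, with witnesses $\theta',t$. Write $\alpha'-\alpha=(k_1,k_2)$ and $\beta'-\beta=(h_1,h_2)$.

The first two values of $e_s$ in each triple are $k_1+h_1p_\theta(1,0)$ and $\frac12\big(k_1+h_1p_\theta(\frac12,0)\big)$. By (2), their squares sum to at least $ch_1^2$. Since $\sum_{s\le t}e_s^2\le1$ and $h_1$ is bounded, $th_1^2\le C$. Therefore $\sum_{s\le t}(v_s-h_2\xi_s)^2\le C$, and feasibility implies
$$N\le C+2h_2^2\sum_{s\le t}\xi_s^2,\qquad h_2^2\,\mathrm{top}_N(\xi_1^2,\dots,\xi_t^2)\le C .$$
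The first inequality gives $N\le C2^j$.

Now fix $i<j$ and suppose $N\ge2^iB_i$. If $t$ precedes the end of block $i$, the first inequality gives $N\le C2^i\le C2^iB_i$. Otherwise $\mathrm{top}_N\ge2^i$, so $h_2^2\le C2^{-i}$ and $N\le C2^{j-i}$. In every case $N\le C\max\{2^iB_i,2^{j-i}\}$, as required.

(b) Let $\theta_1$ be $\theta_0$ with $(\alpha_2,\beta_2)$ changed to $(-hp_0,h)$, where $h=\rho/4$. Relative to $\theta_0$, we have $e_s=0$ and $v_s=h\xi_s$. So $S\ge c2^j$ in (7).

The sequences $\mathbf x^{(i)}$ and $\mathbf x^{(j)}$ agree through block $i$. The policy therefore behaves identically on them until that block ends. Per-period regret is nonnegative, so the sum of $\mathbb E_{\theta_0}\delta_s^2$ over block $i$ is at most $R_i/\mu$. In that block $v_s^2\le h^2/B_i$. The sum in (7) is thus at most $C\sum_{i\le j}R_i/B_i$. ∎

If blocks $0,\dots,j$ fit, then $j+1\le\log_2T$. Lemma 2(b) then gives
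$$R_i\le B_i/\log_2T\ \text{ for all }i\le j\quad\Longrightarrow\quad R_j\ge c2^j. \tag{12}$$

**Proof of Theorem 4.** (a) Let $m=\lceil K\Gamma\log_2T\rceil$, and suppose $m\le\varepsilon T^{1/8}$ for a small constant $\varepsilon$. Define $B_i=mU_i$ recursively. By Lemma 2(a), $R_i\le K\Gamma U_i\le B_i/\log_2T$ whenever the blocks fit.

Take $2^j\in(\sqrt T/2,\sqrt T]$ and $2^i\in(T^{1/8}/2,T^{1/8}]$. Since $B_i\le m2^i$,
$$U_j\le\max\{m4^i,2^{j-i}\}\le2T^{3/8},\qquad B_j\le2\varepsilon\sqrt T .$$
The blocks fit when $\varepsilon\le1/12$. Then (12) gives $c\sqrt T\le R_j\le2\varepsilon\sqrt T$, which is false for small $\varepsilon$. Hence $m>\varepsilon T^{1/8}$, which proves (a).

For (b) and (c), take $B_i=m2^i$ with a positive integer $m$. We claim that
$$U_j\le2(m4^j)^{1/3}. \tag{13}$$
If $2^j\le m$, this follows from $U_j\le2^j$. Otherwise, use in (3) the largest $i$ with $m8^i\le2^j$.

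(b) Let $m=\lceil8K^2\Gamma^3\log_2^2T\rceil$, and choose the constant in $H$ so that $H\ge6m$. Take $j$ with $2^j\le R<2^{j+1}$. The blocks fit. By Lemma 2(a) and (13),
$$R_i\le K(2\Gamma)^{3/2}m^{1/2}2^i\le B_i/\log_2T .$$
So (12) gives $R_j\ge cR$, while $\bar V(\mathbf x^{(j)})\le2\Gamma m^{1/3}R^{2/3}\le HR^{2/3}$.

(c) We may assume $\nu\ge0$. Take $m=1$ and the horizons $T_j\le6\cdot4^j$. The supposed guarantee, Lemma 2(a) and (13) give $R_j\le CK(j+1)^54^{j(\nu+1/3)}$. Since $\nu+1/3<1/2$, the series $\sum_jR_j/2^j$ converges. Lemma 2(b) then bounds its terms away from zero, a contradiction. ∎

**Proof of Theorem 5.** Suppose a policy guarantees $f(\bar V)$. Whenever blocks $0,\dots,j$ fit, $R_i\le f(\Gamma U_i)\le B_i/\Gamma$ for all $i\le j$. By (12) and the choice of $C_0$, it follows that $B_j\ge\Gamma R_j\ge2^j$.

Let $k$ be the first index at which the blocks do not fit. Monotonicity gives $B_k\ge2^{k-1}$, so $12B_k^2\ge6\cdot2^kB_k>T$. Thus $4B_j\ge\sqrt T$ for all $j\ge k$, and (4) holds.

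Conversely, (4) implies that $B(J)=4B_{\lfloor\log_2J\rfloor}$ is a schedule. Let $i\ge0$ be the least integer with $2^iB(2^i)>\Lambda$. Theorem 2 with $J=2^i$ bounds the regret by $C\ell^2B_j$, for some $j\ge i$ with $2^j\le C\ell^32^i\Lambda$.

If $i=0$, then $U_j\le2^j\le C\ell^3\Lambda$. If $i\ge1$, minimality gives $2^{i-1}B_{i-1}\le\Lambda$, so
$$U_j\le\max\{2^{i-1}B_{i-1},\,2^{j-i+1}\}\le C\ell^3\Lambda .$$
Finally, $B_j\le2\Gamma f(\Gamma U_j)$, $\Gamma\le C\ell^5$ and $\Lambda\le CV$. The regret is therefore at most $C\ell^7f(C\ell^8V)$. ∎
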